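\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cm}{\mathcal{M}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SRn}{\mathbb{SR}^{n\times n}}
\newcommand{\rd}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\Ared}{Ared}

\begin{document}

\title{A Short Convergence Proof for the Riemannian Inexact Newton Dogleg Method}
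\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Yao, Bai and Jin introduced a Riemannian inexact Newton dogleg method for
underdetermined equations and used it to construct symmetric nonnegative matrices with
given eigenvalues. We derive its convergence theory from one elementary estimate, which by
convexity needs to be checked only at the vertices of the dogleg. For a continuously
differentiable map and an infinite run of the method, all accumulation points are
stationary. If the differential is surjective at one of them, the iterates converge to it,
and it is a zero. If, moreover, full steps are eventually taken, the convergence is
superlinear, and it is quadratic under the second-order remainder bound used in the original
proof. That bound holds for a locally Lipschitz differential, and so for the inverse
eigenvalue problem. We show that it is necessary for the quadratic rate, and that
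continuous differentiability alone does not imply it.
\end{abstract}

{\bf Keywords.} Dogleg method, inexact Newton method, underdetermined equation,
Riemannian manifold, symmetric nonnegative inverse eigenvalue problem.

\medskip
{\bf AMS subject classifications.} 65H10, 65F18, 58C15.

\section{Introduction}

Matrices with nonnegative entries occur in the study of Markov chains, graphs and economic
models \cite{BP79}, and their construction from spectral data is a classical inverse
eigenvalue problem \cite{CG05}. Its symmetric version is the following.

\medskip
{\bf SNIEP.} {\em Construct a symmetric $n\times n$ matrix with nonnegative entries and
given real eigenvalues $\lambda_1,\ldots,\lambda_n$, assuming that there is one.}
\medskip

Numerical approaches include isospectral flows \cite{CD91} and alternating projections
\cite{O06}. One can also write the problem as an underdetermined equation $F(x)=0$ on a
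Riemannian manifold and apply a Newton-type method. Zhao, Bai and Jin \cite{ZBJ18} did this
for the nonsymmetric problem, with a line search. For the SNIEP, Zhao, Yao, Bai and Jin
\cite{ZYBJ21} used a version of Powell's dogleg strategy \cite{P70}. Their method builds on
the Euclidean dogleg methods of Simonis \cite{S06} for underdetermined systems and of
Pawlowski et al.\ \cite{PSWS08} for inexact Newton steps. A related Riemannian
Levenberg--Marquardt method, which has no dogleg, is analyzed in \cite{AOT22}.

The main result of \cite{ZYBJ21} is the global and quadratic convergence of the dogleg
method. For a continuously differentiable $F$ and an infinite sequence of iterates, it
consists of three assertions.
\begin{enumerate}
\item[(I)] Each accumulation point $\bar x$ is stationary for $\frac12\|F\|^2$
\cite[Theorem 3.10]{ZYBJ21}.
\item[(II)] If $\rd F(\bar x)$ is surjective, then $F(\bar x)=0$ and the whole sequence
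tends to $\bar x$ \cite[Theorems 3.12 and 3.14]{ZYBJ21}.
\item[(III)] In that case the full inexact Newton step is eventually acceptable, and if it
is eventually always taken, the rate is quadratic
\cite[Lemma 3.15 and Theorem 3.16]{ZYBJ21}.
\end{enumerate}
The quadratic rate needs a qualification. Its proof in \cite{ZYBJ21} uses a second-order
bound on the Taylor remainder, condition \eqref{eq:second} below, which is attributed there
to continuous differentiability. We show that, in the setting of (III), this bound is
equivalent to the quadratic rate, and that it can fail for a $C^1$ map. We therefore state
it as a hypothesis for that rate, and use it nowhere else. It holds for every $C^2$ map, so
the application to the SNIEP is unaffected.

The analysis in \cite{ZYBJ21}, which is the only one we know for this method, has nine
lemmas and four theorems. It estimates the two legs of the dogleg separately, first near a
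nonstationary point and then near a point of surjectivity. For several steps, including the
convergence of the whole sequence, it refers to \cite{ZBJ18}.

In this paper we prove (I)--(III) from the single chain of inequalities
\[
\text{actual reduction}\ \gtrsim\ \text{predicted reduction}\ \gtrsim\
\text{step length}\ \gtrsim\ \text{residual},
\]
where $\gtrsim$ hides a positive constant. Two observations keep the proof short. First,
the middle inequality defines a convex set of steps, so it does not matter where on the
dogleg the step lies. Second, nonstationary points and points of surjectivity share the
bounds \eqref{eq:local}, and the chain needs nothing more, so one argument covers both. We
use no pseudoinverses, no limits of Cauchy or Newton points, and no infinite products. The
assumption on the retraction made in \cite{ZYBJ21} is not needed either.

The idea of bounding the step by the predicted reduction, and then telescoping, is due to
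Eisenstat and Walker \cite{EW94}, who applied it to backtracking and to exact trust region
steps. It also appears in \cite{ZBJ18}. Our trapping argument is of the kind familiar from
descent methods \cite{AMA05}, and we read off the rate from the residuals as in
\cite{DES82}. Convexity of the norm is already used on each leg in \cite{ZYBJ21}. What we
add is the uniform estimate of Lemma \ref{lem:key} and the reduction of (I)--(III) to it.
No result of these papers is used in the proofs.

We write $\langle\cdot,\cdot\rangle$ for all inner products and $\|\cdot\|$ for the induced
vector and operator norms. The adjoint of $A$ is $A^*$, the identity is $I$, and
$A\succeq B$ means that $A-B$ is positive semidefinite. For positive sequences,
$a_k\asymp b_k$ means $a_k=O(b_k)$ and $b_k=O(a_k)$. The symbols $\SRn$, $\co(n)$, $\odot$
and $\|\cdot\|_F$ denote the real symmetric matrices, the orthogonal group, the entrywise
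product and the Frobenius norm.

Section \ref{sec2} recalls the matrix equation for the SNIEP. Section \ref{sec3} describes
the method for a general equation and proves its convergence. Section \ref{sec4} returns to
the SNIEP, and Section \ref{sec5} concludes.

\section{Reformulation}\label{sec2}

We use the formulation of \cite{ZYBJ21}. Put $\Lambda:=\diag(\lambda_1,\ldots,\lambda_n)$. A
symmetric matrix is nonnegative exactly when it equals $S\odot S$ for some $S\in\SRn$. It
has the required eigenvalues exactly when it equals $Q\Lambda Q^T$ for some $Q\in\co(n)$.
The solutions of the SNIEP are thus the matrices $S\odot S$ for which
\begin{equation}\label{eq:sniep}
\Phi(S,Q):=S\odot S-Q\Lambda Q^T=0,\qquad (S,Q)\in\SRn\times\co(n).
\end{equation}
The map $\Phi$ is smooth and takes values in $\SRn$. For $n\ge2$ there are more unknowns
than equations.

\section{General underdetermined equation on a Riemannian manifold}\label{sec3}

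\subsection{Problem statement}

Let $\cm$ be a finite-dimensional Riemannian manifold with distance $\dist$, let $\ce$ be a
Euclidean space, and let $F:\cm\to\ce$ be differentiable. We seek a zero of $F$. The merit
function $f:=\frac12\|F\|^2$ has gradient $\grad f(x)=\rd F(x)^*F(x)$, and $x$ is
\emph{stationary} if this gradient vanishes. In particular, zeros of $F$ are stationary.

Fix a retraction $R$ \cite{AMS08}. This is a smooth map $T\cm\to\cm$ whose restrictions
$R_x$ to the tangent spaces $T_x\cm$ satisfy $R_x(0)=x$ and $\rd R_x(0)=I$.

\subsection{Riemannian inexact Newton dogleg method}

At an iterate $x_k$ we abbreviate
\[
F_k:=F(x_k),\qquad r_k:=\|F_k\|,\qquad J_k:=\rd F(x_k),\qquad g_k:=J_k^*F_k .
\]
The actual and predicted reductions of a step $\xi\in T_{x_k}\cm$ are
\[
\Ared_k(\xi):=r_k-\|F(R_{x_k}(\xi))\|,\qquad \Pred_k(\xi):=r_k-\|F_k+J_k\xi\|.
\]
In this notation, the method of \cite{ZYBJ21} reads as follows.

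\begin{alg}[Zhao, Yao, Bai and Jin]\label{alg}\leavevmode
\begin{description}
\item[\rm Step 0.] Fix $x_0\in\cm$, numbers
$t,\sigma_{\max},\theta_{\max},\delta_{\min}\in(0,1)$, a radius $\delta_0\ge\delta_{\min}$,
and numbers $\bar\eta_k\in(0,1)$ with $\bar\eta_k\to0$. Start with $k=0$.

\item[\rm Step 1.] Terminate if $g_k=0$.

\item[\rm Step 2.] Put $\sigma_k:=\min\{\sigma_{\max},r_k\}$,
$\eta_k:=\min\{\bar\eta_k,r_k\}$ and $H_k:=J_kJ_k^*+\sigma_kI$. Use conjugate gradients to
find $z_k\in\ce$ with
\begin{equation}\label{eq:tol}
\|H_kz_k+F_k\|\le\eta_kr_k\qquad\text{and}\qquad\|J_kJ_k^*z_k+F_k\|<r_k .
\end{equation}

\item[\rm Step 3.] Form the Cauchy point and the inexact Newton point,
\[
c_k:=-\frac{\|g_k\|^2}{\|J_kg_k\|^2}\,g_k,\qquad p_k:=J_k^*z_k .
\]
On the dogleg $[0,c_k]\cup[c_k,p_k]$ select a step $s_k$ with
\begin{equation}\label{eq:length}
\min\{\delta_{\min},\|p_k\|\}\le\|s_k\|\le\delta_k .
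\end{equation}

\item[\rm Step 4.] Accept $s_k$ if $\Ared_k(s_k)\ge t\Pred_k(s_k)$. If it is rejected and
$\delta_k=\delta_{\min}$, the method breaks down. If it is rejected and
$\delta_k>\delta_{\min}$, reduce $\delta_k$ to $\max\{\theta\delta_k,\delta_{\min}\}$ for
some $\theta\in(0,\theta_{\max}]$ and return to Step 3.

\item[\rm Step 5.] Put $x_{k+1}:=R_{x_k}(s_k)$, pick $\delta_{k+1}\ge\delta_{\min}$,
increase $k$ by one, and return to Step 1.
\end{description}
\end{alg}

Three comments are in order.
\begin{itemize}
\item If $g_k\ne0$, then $c_k$ is defined, because $\langle F_k,J_kg_k\rangle=\|g_k\|^2$. It
minimizes $\|F_k+J_k\xi\|$ on the line spanned by $g_k$. If $g_k=0$, the second condition
in \eqref{eq:tol} cannot be met.

\item We have left out the stopping test $r_k<\epsilon$ of \cite{ZYBJ21}, which must be
switched off if one is to speak of convergence to a zero. Any infinite run with that test
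is also an infinite run of Algorithm \ref{alg}.

\item The concave function $\Pred_k$ is nonnegative at $0$, $c_k$ and $p_k$, hence on the
dogleg. So the accepted step, which is what $s_k$ denotes from now on, satisfies
\begin{equation}\label{eq:mono}
r_k-r_{k+1}\ge t\Pred_k(s_k)\ge0 .
\end{equation}
\end{itemize}

\subsection{Convergence analysis}

By \eqref{eq:mono}, the iterates and their accumulation points lie in the closed set
$\Omega:=\{x\in\cm:\|F(x)\|\le r_0\}$. Our standing assumption is the following.

\begin{assumption}\label{ass}
The differential $\rd F$ is continuous on $\Omega$, and Algorithm {\rm\ref{alg}} produces an
infinite sequence $\{x_k\}$.
\end{assumption}

In particular, $r_k>0$ for all $k$. We begin with two standard facts of calculus. Write
\[
E(x,\xi):=F(R_x(\xi))-F(x)-\rd F(x)\xi,\qquad \xi\in T_x\cm .
\]

\begin{lemma}\label{lem:calc}
Let Assumption {\rm\ref{ass}} hold and let $F(\bar x)=0$. For $x$ near $\bar x$ and small
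$\xi$ we have $\dist(x,R_x(\xi))\le2\|\xi\|$. As $x\to\bar x$ and $\|\xi\|\to0$ we have
$E(x,\xi)=o(\|\xi\|)$, and even $E(x,\xi)=O(\|\xi\|^2)$ if $\rd F$ is Lipschitz in a chart
around $\bar x$.
\end{lemma}

\begin{proof}
Since $R$ is smooth and $\rd R_x(0)=I$, the curve $\tau\mapsto R_x(\tau\xi)$, $0\le\tau\le1$,
has speed at most $2\|\xi\|$ when $(x,\xi)$ is near $(\bar x,0)$. Since $r_0>0$, the set
$\Omega$ is a neighborhood of $\bar x$, so $F\circ R$ is $C^1$ near $(\bar x,0)$. Both
remainder bounds now follow from
\[
E(x,\xi)=\int_0^1\big(\rd(F\circ R_x)(\tau\xi)-\rd(F\circ R_x)(0)\big)\xi\,d\tau.\qedhere
\]
\end{proof}

The next lemma is the estimate announced in the introduction.

\begin{lemma}\label{lem:key}
Let Assumption {\rm\ref{ass}} hold and let $\bar x\in\Omega$. Suppose that
$\grad f(\bar x)\neq0$ or that $\rd F(\bar x)$ is surjective. Then there are a neighborhood
$U$ of $\bar x$ and a number $\beta>0$ such that, for all large $k$ with $x_k\in U$,
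\[
\|s_k\|\ge\beta r_k\qquad\text{and}\qquad
\Pred_k(\xi)\ge\beta\|\xi\|\quad\text{for all }\xi\in\conv\{0,c_k,p_k\}.
\]
\end{lemma}

\begin{proof}
There are a neighborhood $U$ and constants $m,L>0$ such that $x_k\in U$ implies
\begin{equation}\label{eq:local}
\|J_k\|\le L,\qquad \|g_k\|\ge m r_k,\qquad H_k\succeq mI .
\end{equation}
Indeed, in the first case $F(\bar x)\ne0$, and continuity keeps $\|g_k\|/r_k$ and $\sigma_k$
away from zero. In the second case it keeps the least eigenvalue of $J_kJ_k^*$ away from
zero, and $\|g_k\|^2=\langle F_k,J_kJ_k^*F_k\rangle$.

Put $\gamma:=m/(2L^2+2)$. Let $x_k\in U$, with $k$ so large that
$L\eta_k\le\min\{m/2,\,m\gamma/4\}$, and drop the index $k$. Since $2r(r-a)\ge r^2-a^2$ for
all real $a$,
\[
2r\Pred(\xi)\ \ge\ q(\xi):=r^2-\|F+J\xi\|^2=-2\langle g,\xi\rangle-\|J\xi\|^2 .
\]
At the Cauchy point, $q(c)=\|g\|\,\|c\|\ge mr\|c\|$.

At the inexact Newton point, applying $J^*$ to $Hz+F$ and using \eqref{eq:tol} gives
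\begin{equation}\label{eq:normal}
(J^*J+\sigma I)p+g=e,\qquad\text{where }\|e\|\le L\eta r .
\end{equation}
Hence $(L^2+1)\|p\|\ge\|g\|-\|e\|\ge mr/2$, that is, $\|p\|\ge\gamma r$. Each eigenvalue
$\lambda$ of $A:=JJ^*$ satisfies $\lambda\ge0$ and $\lambda+\sigma\ge m$, so
\[
\|Jp\|^2+\sigma\|p\|^2=\langle z,A(A+\sigma I)z\rangle\ge m\langle z,Az\rangle=m\|p\|^2 .
\]
Substituting for $g$ from \eqref{eq:normal}, we obtain
\[
q(p)=\|Jp\|^2+2\sigma\|p\|^2-2\langle e,p\rangle
\ge(m\gamma-2L\eta)\,r\|p\|\ge\tfrac12m\gamma\,r\|p\| .
\]

Take $\beta:=\min\{m/2,\ m\gamma/4,\ \gamma,\ \delta_{\min}/r_0\}$. The concave function
$\Pred(\xi)-\beta\|\xi\|$ is nonnegative at $0$, $c$ and $p$, and therefore on their convex
hull. Finally, \eqref{eq:length} and $r\le r_0$ give
$\|s\|\ge\min\{\delta_{\min},\gamma r\}\ge\beta r$.
\end{proof}

Global convergence is now immediate.

\begin{theorem}\label{thm:global}
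Under Assumption {\rm\ref{ass}}, each accumulation point $\bar x$ of $\{x_k\}$ is
stationary. If $\rd F(\bar x)$ is surjective, then $F(\bar x)=0$, $r_k\to0$, and
$\sum_k\Pred_k(s_k)/r_k=\infty$.
\end{theorem}

\begin{proof}
Suppose that $\bar x$ is nonstationary or that $\rd F(\bar x)$ is surjective. By
\eqref{eq:mono} and Lemma \ref{lem:key},
\begin{equation}\label{eq:chain}
r_k-r_{k+1}\ \ge\ t\Pred_k(s_k)\ \ge\ t\beta\|s_k\|\ \ge\ t\beta^2r_k
\end{equation}
for all large $k$ with $x_k\in U$. There are infinitely many such $k$, so the series
diverges. The monotone sequence $\{r_k\}$ converges, so the left side of \eqref{eq:chain}
tends to zero, and hence $\lim r_k=0$. Thus $F(\bar x)=0$, which also rules out the
nonstationary case.
\end{proof}

The same chain gives the convergence of the whole sequence.

\begin{theorem}\label{thm:seq}
Let Assumption {\rm\ref{ass}} hold, and let $\bar x$ be an accumulation point of $\{x_k\}$
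with $\rd F(\bar x)$ surjective. Then $x_k\to\bar x$, and $d_k:=\dist(x_k,\bar x)\asymp r_k$.
\end{theorem}

\begin{proof}
Put $C:=2/(t\beta)$ and $V_k:=d_k+Cr_k$. By Theorem \ref{thm:global}, $F(\bar x)=0$ and
$\liminf V_k=0$. Fix $\rho>0$ so small that the ball of radius $\rho$ about $\bar x$ lies in
$U$, and that the distance bound of Lemma \ref{lem:calc} holds on this ball for
$\|\xi\|<\rho$. If $k$ is large and $V_k<\rho$, then \eqref{eq:chain} applies. It gives
$\|s_k\|\le Cr_k<\rho$, and then
\begin{equation}\label{eq:tele}
\dist(x_k,x_{k+1})\le2\|s_k\|\le C(r_k-r_{k+1}).
\end{equation}
By the triangle inequality, $V_{k+1}\le V_k<\rho$. By induction, \eqref{eq:tele} holds and
$V_k$ is nonincreasing from some index on. Therefore $V_k\to0$ and $x_k\to\bar x$.

Summing \eqref{eq:tele} from $k$ to infinity gives $d_k\le Cr_k$ for large $k$. Conversely,
$r_k=O(d_k)$ because $F$ is differentiable at its zero $\bar x$.
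\end{proof}

It remains to find the rate.

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem {\rm\ref{thm:seq}}, $\|p_k\|\to0$ and
$\Ared_k(p_k)/\Pred_k(p_k)\to1$. If also $s_k=p_k$ for all large $k$, then
$d_{k+1}=o(d_k)$, and the quadratic rate $d_{k+1}=O(d_k^2)$ holds if and only if
\begin{equation}\label{eq:second}
\|E(x_k,p_k)\|=O(\|p_k\|^2).
\end{equation}
Condition \eqref{eq:second} is satisfied whenever $\rd F$ is Lipschitz in a chart around
$\bar x$.
\end{theorem}

\begin{proof}
Let $k$ be large, so that $x_k\in U$. Lemma \ref{lem:key} gives
$\beta\|p_k\|\le\Pred_k(p_k)\le r_k\to0$. By \eqref{eq:local} and \eqref{eq:tol},
$m\|z_k\|\le\|H_kz_k\|\le2r_k$. Since $\eta_k,\sigma_k\le r_k$, it follows that
\[
\|F_k+J_kp_k\|=\|(H_kz_k+F_k)-\sigma_kz_k\|\le(1+2/m)\,r_k^2 .
\]
With Lemma \ref{lem:calc} this yields
\begin{equation}\label{eq:rate}
\|F(R_{x_k}(p_k))\|=\|E(x_k,p_k)\|+O(r_k^2)=o(r_k).
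\end{equation}
So both $\Ared_k(p_k)$ and $\Pred_k(p_k)$ equal $r_k+o(r_k)$.

If $s_k=p_k$ for large $k$, the left side of \eqref{eq:rate} is $r_{k+1}$. Also
$\|p_k\|\asymp r_k\asymp d_k$, by Lemma \ref{lem:key} and Theorem \ref{thm:seq}. Both
statements on the rate can now be read from \eqref{eq:rate}. The last assertion is part of
Lemma \ref{lem:calc}.
\end{proof}

\begin{remark}\label{rem:rule}
The \emph{standard rule} in Step 3, which is the one implemented in \cite{ZYBJ21}, selects
$p_k$ whenever $\|p_k\|\le\delta_k$. In the setting of Theorem \ref{thm:rate}, for large $k$
we have $\|p_k\|\le\delta_{\min}\le\delta_k$, and $p_k$ passes the test in Step 4. With this
rule the hypothesis $s_k=p_k$ is therefore automatic.
\end{remark}

Condition \eqref{eq:second} is the inequality with constant $L_2$ in the proof of
\cite[Theorem 3.16]{ZYBJ21}. The following example shows that it does not follow from the
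hypotheses stated there.

\begin{example}\label{ex}
Let $\cm=\R^2$, $\ce=\R$, $R_x(\xi)=x+\xi$ and $F(u,v)=\varphi(u):=u+|u|^{3/2}$. Then $F$ is
$C^1$, $\rd F(0,0)$ is surjective, and $\dist(x,R_x(\xi))=\|\xi\|$. Solve the scalar
equation $H_kz_k=-F_k$ exactly. At a point $(u,0)$ with $u>0$, this satisfies
\eqref{eq:tol}, and the full step $p$ leads to $(u^+,0)$, where
\[
u^+=u-\frac{\varphi(u)\varphi'(u)}{\varphi'(u)^2+\sigma}
=\tfrac12u^{3/2}+O(u^2)\qquad(u\to0^+),
\]
because $0<\sigma\le\varphi(u)=O(u)$. For all small $u>0$ we thus have $0<u^+<u/2$,
$\|p\|<\delta_{\min}$ and $\varphi(u^+)\le(1-t)\varphi(u)$, so $p$ is admissible and is
accepted. From $(u_0,0)$ with $u_0>0$ small, the standard rule produces an infinite run of
full steps. It tends to the origin with $d_{k+1}/d_k^{3/2}\to\frac12$, so the rate is not
quadratic.
\end{example}

\section{Application to the SNIEP}\label{sec4}

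Give $\SRn\times\co(n)$ and $\SRn$ the metrics induced by the Frobenius inner product, and
choose any retraction. The surjectivity condition below is that of
\cite[Section 4.2]{ZYBJ21}.

\begin{corollary}
Suppose that Algorithm {\rm\ref{alg}}, applied to \eqref{eq:sniep} with the standard rule,
produces an infinite sequence. Then accumulation points exist, and all are stationary. Let
$(\bar S,\bar Q)$ be one of them and put $\bar A:=\bar Q\Lambda\bar Q^T$. Suppose that $Z=0$
is the only symmetric solution of
\begin{equation}\label{eq:surj}
\bar S\odot Z=0,\qquad \bar AZ=Z\bar A,
\end{equation}
as is the case when $\bar S$ has no zero entry. Then the sequence converges quadratically to
$(\bar S,\bar Q)$, and $\bar A=\bar S\odot\bar S$ solves the SNIEP.
\end{corollary}

\begin{proof}
On $\Omega$ we have $\|S\odot S\|_F\le r_0+\|\Lambda\|_F$, so $\Omega$ is compact. The
tangent vectors at $(\bar S,\bar Q)$ are the pairs $(B,K\bar Q)$ with $B$ symmetric and $K$
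skew-symmetric. For $Z\in\SRn$,
\[
\big\langle Z,\rd\Phi(\bar S,\bar Q)(B,K\bar Q)\big\rangle
=2\langle\bar S\odot Z,B\rangle+\langle\bar AZ-Z\bar A,K\rangle .
\]
Here $\bar S\odot Z$ is symmetric and $\bar AZ-Z\bar A$ is skew-symmetric. Hence
\eqref{eq:surj} describes the orthogonal complement of the range of
$\rd\Phi(\bar S,\bar Q)$. As $\Phi$ is smooth, the assertions follow from Theorems
\ref{thm:global}--\ref{thm:rate} and Remark \ref{rem:rule}.
\end{proof}

\section{Concluding remarks}\label{sec5}

We have derived the convergence theory of the Riemannian inexact Newton dogleg method from
the chain \eqref{eq:chain}, and have identified \eqref{eq:second} as the exact condition for
full steps to converge quadratically to a zero with surjective differential. The shape of
the dogleg entered only through the inclusion $s_k\in\conv\{0,c_k,p_k\}$. The same proofs
therefore cover any choice of step in this triangle that satisfies \eqref{eq:length} and
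the acceptance test. They also cover any inner solver, preconditioned or not, that achieves
\eqref{eq:tol}. As in \cite{ZYBJ21}, the absence of breakdown is an assumption.

\begin{thebibliography}{99}

\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of
descent methods for analytic cost functions, \emph{SIAM J. Optim.}, 16 (2005), 531--547.

\bibitem{AMS08} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on
Matrix Manifolds}, Princeton University Press, 2008.

\bibitem{AOT22} S. Adachi, T. Okuno, and A. Takeda, Riemannian Levenberg--Marquardt method
with global and local convergence properties, arXiv:2210.00253, 2022.

\bibitem{BP79} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical
Sciences}, Academic Press, 1979.

\bibitem{CD91} M. T. Chu and K. R. Driessel, Constructing symmetric nonnegative matrices
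with prescribed eigenvalues by differential equations, \emph{SIAM J. Math. Anal.}, 22
(1991), 1372--1387.

\bibitem{CG05} M. T. Chu and G. H. Golub, \emph{Inverse Eigenvalue Problems: Theory,
Algorithms, and Applications}, Oxford University Press, 2005.

\bibitem{DES82} R. S. Dembo, S. C. Eisenstat, and T. Steihaug, Inexact Newton methods,
\emph{SIAM J. Numer. Anal.}, 19 (1982), 400--408.

\bibitem{EW94} S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods,
\emph{SIAM J. Optim.}, 4 (1994), 393--422.

\bibitem{O06} R. Orsi, Numerical methods for solving inverse eigenvalue problems for
nonnegative matrices, \emph{SIAM J. Matrix Anal. Appl.}, 28 (2006), 190--212.

\bibitem{PSWS08} R. P. Pawlowski, J. P. Simonis, H. F. Walker, and J. N. Shadid, Inexact
Newton dogleg methods, \emph{SIAM J. Numer. Anal.}, 46 (2008), 2112--2132.

\bibitem{P70} M. J. D. Powell, A hybrid method for nonlinear equations, in \emph{Numerical
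Methods for Nonlinear Algebraic Equations} (P. Rabinowitz, ed.), Gordon and Breach, 1970,
87--114.

\bibitem{S06} J. P. Simonis, \emph{Inexact Newton Methods Applied to Under-Determined
Systems}, Ph.D. thesis, Worcester Polytechnic Institute, 2006.

\bibitem{ZBJ18} Z. Zhao, Z.-J. Bai, and X.-Q. Jin, A Riemannian inexact Newton-CG method for
constructing a nonnegative matrix with prescribed realizable spectrum, \emph{Numer. Math.},
140 (2018), 827--855.

\bibitem{ZYBJ21} Z. Zhao, T.-T. Yao, Z.-J. Bai, and X.-Q. Jin, A Riemannian inexact Newton
dogleg method for constructing a symmetric nonnegative matrix with prescribed spectrum,
arXiv:2110.15749, 2021.

\end{thebibliography}

\end{document}
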